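# K-Means-Type Algorithms: Worst-Case Growth Rates for Typical Norms in the Plane and in Dimensions Seven and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selim and Ismail proved that the K-means-type algorithm stops for any metric, because it never returns to one of the $k^m$ assignments of $m$ patterns to $k$ clusters. This paper examines how far that count can be improved when the criterion is the sum of distances in a norm on $R^n$, with $k$ and $n$ fixed. In every normed plane, with ties broken by cluster index, the count is reduced to $2^m m^{O(k)}$. For a typical norm, in the sense of Baire category, the base 2 is best possible: two clusters can require $\Omega(2^m/m^5)$ iterations for even $m$. For a typical norm in any dimension $n\ge7$, and every $k\ge2$, the algorithm can require $(k-o(1))^m$ iterations for even $m$. In those dimensions the original count therefore has the exact exponential growth rate.**

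***Index Terms*—Baire category, cluster analysis, K-means convergence, lower bounds, normed spaces, Voronoi partitions.**

## I. Introduction

A K-means-type algorithm alternately sends each pattern to its nearest center and moves each center to the best position for its cluster. Selim and Ismail [1, Theorem 5] showed that this process is finite whatever metric is used. Their argument is that the criterion decreases strictly and that there are only $k^m$ assignments. It uses no geometry, so one may expect a much better bound for a norm on a space of fixed dimension.

For the quadratic metric this expectation is correct. Inaba, Katoh, and Imai [2] bounded the number of Voronoi partitions by $m^{O(kn)}$. The lower bounds $2^{\Omega(\sqrt m)}$ of Arthur and Vassilvitskii [3] and $2^{\Omega(m)}$ of Vattani [4] use a number of clusters that grows with $m$. So does the exponential bound of Manthey and van Rhijn [5] for single-pattern transfers. None of these bounds approaches $k^m$. We know of no earlier superpolynomial lower bound, for any norm, in which both $k$ and $n$ are fixed.

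The geometry of general norms is known to be less regular. Four points in space may lie on arbitrarily many spheres [6], and two bisectors in the plane may meet infinitely often [7]. Matoušek [8] and Alon, Bucić, and Sauermann [9] studied distance problems for norms that are typical in the sense of Baire category, and we adopt their viewpoint. Irregular bisectors alone do not give long runs, however. Each center must be optimal for its cluster, and the centers together must select the next partition.

Let $I_N(m,k)$ be the worst-case number of assignments visited for the sum of distances in a norm $N$, with ties broken by cluster index. In this paper the following results are proved for $k\ge2$.

1. For every norm on $R^2$, $I_N(m,k)\le(3m)^{12k}2^m$.
2. For a typical norm on $R^n$, $n\ge2$, $I_N(m,k)=\Omega(2^{m-k}/m^5)$ whenever $m-k$ is even and at least 18.
3. For a typical norm on $R^n$, $n\ge7$, $I_N(m,k)^{1/m}\to k$ as $m\to\infty$ through even values.

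A single norm serves for all $m$ and $k$, and it can be chosen arbitrarily close to the Euclidean norm. The long runs involve no ties and survive sufficiently small perturbations of the patterns. The norms are not explicit, and no lower bound is claimed for the Minkowski metrics.

Section II fixes the notation, and Section III proves the planar upper bound. Section IV shows how a run built from arbitrary convex dissimilarities can be reproduced by a norm. The constructions for two clusters and for $k$ clusters follow in Sections V and VI. Section VII contains the conclusions.

## II. Mathematical Formulation of the Problem

Write $[m]=\{1,\dots,m\}$, and let $|\cdot|$ denote Euclidean length. Let $N$ be a norm on $R^n$, let $x_1,\dots,x_m\in R^n$, and let $2\le k\le m$. An *assignment* is a vector $w\in[k]^m$. Its $i$th cluster is $C_i(w)=\{j:w_j=i\}$. For centers $Z=(z_1,\dots,z_k)$, the criterion is

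$$f(w,Z)=\sum_{i=1}^k\ \sum_{j\in C_i(w)}N(z_i-x_j).$$

*Algorithm 1 (from [1]):*

i) Choose $Z$, and assign each pattern to a nearest center.

ii) Replace $Z$ by a minimizer of $f(w,\cdot)$. Stop if $f$ has not decreased.

iii) Reassign each pattern to a nearest center. Stop if $f$ has not decreased; otherwise return to ii).

A pattern with several nearest centers takes the one of least index. This convention is needed only for the upper bounds.

*Definition 1:* $I_N(m,k)$ is the largest number of distinct assignments produced in one execution of Algorithm 1, over all patterns, initial centers, and choices in step ii).

Thus $I_N(m,k)\le k^m$. On the line each cluster is cut out by an interval, so $I_N(m,k)\le(m+1)^{2k}$.

*Definition 2:* Give the norms on $R^n$ the topology of uniform convergence on the Euclidean unit ball. A property holds for a *typical* norm if it holds on a countable intersection of dense open sets.

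The norms form an open subset of the complete space of seminorms. By Baire's theorem, such an intersection is dense.

We will twice use a consequence of Hoffman's error bound [10]. If a polyhedral convex function $F$ has a nonempty set of minimizers $P$, then for some $\kappa>0$,

$$F(z)\ge\min F+\kappa\operatorname{dist}(z,P)\quad\text{for all }z.\tag{1}$$

## III. An Upper Bound in the Plane

A family $\mathcal H\subseteq[k]^m$ *3-shatters* a set $X\subseteq[m]$ if there are three-element lists $A_j\subseteq[k]$, $j\in X$, such that every element of $\prod_{j\in X}A_j$ is the restriction of a member of $\mathcal H$. The following Sauer-type lemma is known [11], [12]. We include its short proof.

*Lemma 1:* If $\mathcal H$ 3-shatters no set of more than $d$ elements, then

$$|\mathcal H|\le\Phi(m,d):=\sum_{i=0}^{d}\binom mi2^{m-i}\binom k3^i.$$

*Proof:* The cases $m=0$ and $d=-1$ are immediate. Let $\mathcal H'$ be the projection of $\mathcal H$ onto the first $m-1$ coordinates. For a triple $A$, let $\mathcal H_A$ consist of the members of $\mathcal H'$ that extend to $\mathcal H$ by each element of $A$. Since $s\le2+\binom s3$ for every $s\ge0$,

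$$|\mathcal H|\le2|\mathcal H'|+\sum_A|\mathcal H_A|.$$

No $\mathcal H_A$ 3-shatters more than $d-1$ elements. By induction, the right side is at most $2\Phi(m-1,d)+\binom k3\Phi(m-1,d-1)=\Phi(m,d)$. ∎

*Theorem 2:* For every norm on $R^2$, at most $(3m)^{12k}2^m$ nearest-center assignments of $m$ given patterns arise as the $k$ centers vary. In particular,

$$I_N(m,k)\le(3m)^{12k}2^m.$$

*Proof:* Fix $Z$ and apply the assignment rule to every point of the plane. If $y$ lies on the segment $[x,z_i]$, the triangle inequality gives

$$N(y-z_l)-N(y-z_i)\ge N(x-z_l)-N(x-z_i)\quad\text{for all }l.$$

So if $x$ is assigned to $i$, the whole segment is. Hence $[x_j,z_{w_j}]$ and $[x_{j'},z_{w_{j'}}]$ are disjoint whenever $w_j\ne w_{j'}$.

Whether two segments meet is determined by the signs of the orientation determinants and coordinate differences of their endpoints. At most $3km^2$ of these quantities involve a center. Each is a polynomial of degree at most 2 in the $2k$ coordinates of $Z$.

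By Warren's theorem in the form given in [13], $s\ge t$ real polynomials of degree at most $e$ in $t$ variables have at most $(8\mathrm e\,es/t)^t$ sign vectors, zeros included. Here $\mathrm e$ is the base of the natural logarithm. The center tuples therefore fall into at most $(24\mathrm e m^2)^{2k}\le(9m)^{4k}$ classes, within each of which the same pairs of segments meet.

Let $\mathcal H$ be the family of assignments arising in one class, and take any $Z$ in that class. Suppose that $\mathcal H$ 3-shatters a set $X$ of $d\ge1$ patterns. Draw the $3d$ segments $[x_j,z_i]$ with $j\in X$ and $i\in A_j$. Two of them with different $j$ and different $i$ occur together in a member of $\mathcal H$, so they are disjoint. They remain disjoint when the $d+k$ points are moved slightly into general position.

We obtain a planar bipartite graph, so $3d\le2(d+k)-4$. Thus $d\le2k-4$, and Lemma 1 gives

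$$|\mathcal H|\le2^m(1+mk^3/12)^{2k}\le2^mm^{8k}.$$

Multiplying by the number of classes proves the theorem. ∎

The next section prepares the lower bounds.

## IV. Forced Runs and Their Realization by Norms

It is convenient to work first with dissimilarities that may depend on the cluster.

*Definition 3:* A *system* in $R^p$ is a family of convex Lipschitz functions $\psi_{ij}$ on a closed ball $\Omega\subset R^p$. The value $\psi_{ij}(t)$ is the cost of pattern $j$ in cluster $i$ when the center of that cluster is $t$. An optimal center for cluster $i$ minimizes $\sum_{j\in C_i(w)}\psi_{ij}$.

*Definition 4:* Distinct assignments $w^1,\dots,w^T$ form a *forced run*, for a norm or for a system, if the following holds for each $r<T$. All clusters of $w^r$ are nonempty, and for every choice of optimal centers for $w^r$, each pattern $j$ costs strictly less in cluster $w_j^{r+1}$ than in any other. For a system, these optimal centers must also be interior to $\Omega$.

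*Lemma 3:* If $N$ has a forced run of length $T$ with $m$ patterns and $k$ clusters, then $I_N(m,k)\ge T-1$. The run remains forced under all sufficiently small changes of the norm and the patterns.

*Proof:* Start from centers optimal for $w^1$, so that step i) produces $w^2$. For $2\le r<T$, the centers that produced $w^r$ are not optimal for it, since optimal centers produce $w^{r+1}$. Hence step ii) decreases $f$. Step iii) then produces $w^{r+1}$ and decreases $f$ again.

Suppose that the second assertion fails along a sequence of norms and patterns converging to the given ones. Pass to a subsequence on which the same strict inequality fails. The optimal centers involved are bounded because the clusters are nonempty. Any limit point is optimal for the original data and violates that inequality, a contradiction. ∎

It is therefore enough to construct forced runs for a dense set of norms. Repeated patterns may be used, since they can be separated afterward.

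*Definition 5:* Fix $k$ and $n\ge2$. A polyhedral norm $N_0$ is *prepared* if there are linear coordinates $(u,v)\in R^{n-1}\times R$ with the following properties. Put $E=\{v=0\}$, and let $S$ be the section of the unit ball by $E$.

i) $N_0(u,v)\ge|v|$, with equality when $|u|\le c|v|$, for some $c>0$.

ii) Every proper face of $S$ is a face of the unit ball.

iii) If $n\ge3$, the $(n-3)$-dimensional faces of $S$ span at least $k$ distinct hyperplanes of $E$.

*Lemma 4:* Prepared norms are dense.

*Proof:* Approximate a given unit ball by a symmetric polytope $P$. Choose coordinates in which a facet lies in $\{v=1\}$ and has $(0,1)$ in its relative interior. For small $\gamma>0$, take a symmetric polytope $S$ with

$$(1+\gamma)(P\cap E)\subseteq S\subseteq(1+2\gamma)(P\cap E).$$

If $n\ge3$, arrange that $S$ has more than $2^k$ facets, by repeatedly making small cuts at opposite vertices of the outer polytope.

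The body $\operatorname{conv}(P\cup S)$ lies between $P$ and $(1+2\gamma)P$, has section $S$, and satisfies i). A functional on $E$ exposing a face of $S$ with maximum 1 is at most $1/(1+\gamma)$ on $P\cap E$. By the Hahn–Banach theorem it extends with the same bound on $P$. The extension exposes the same face of the new body, which proves ii).

If iii) failed, the cones over the facets of $S$ would have their boundaries in fewer than $k$ hyperplanes. Each cone would contain a different cell of this arrangement. There are at most $2^k$ cells, a contradiction. ∎

The next lemma writes the functions of a system on small, separate patches of one facet. Two extra patterns per cluster keep each center in a prescribed affine subspace. Here we use the familiar fact that the medians of two points can fill a set of positive dimension; see [14].

*Lemma 5:* Let $N_0$ be prepared, and let a system in $R^p$ with $M$ patterns have a forced run $w^1,\dots,w^T$. For $i\in[k]$, let $J_i$ be a linear isometry from $R^p$ onto the span of a proper face of $S$. Let $a_1,\dots,a_k\in E$ be distinct. Let $u_j\in E$ and $v_j\ne0$ be such that the $kM$ points $q_{ij}=(a_i-u_j)/v_j$ are distinct. Put

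$$d_{ij}=\frac{|a_i-u_j|^2}{|v_j|},\qquad \beta_{ij}(t)=\frac{2\langle a_i-u_j,J_it\rangle}{|v_j|}.$$

Assume the following for every $r<T$.

i) For each $i$, both $\operatorname{sgn}v_j$ and the functions $\beta_{ij}$ sum to zero over $j\in C_i(w^r)$.

ii) If $t_1,\dots,t_k$ are optimal for $w^r$, $i=w_j^{r+1}$, and $l\ne i$, then either $d_{ij}<d_{lj}$, or both $d_{ij}=d_{lj}$ and $\beta_{ij}(t_i)=\beta_{lj}(t_l)$.

Then, for each integer $s\ge0$, there are norms arbitrarily close to $N_0$ with a forced run of length $T$ on $M+2k+2s$ patterns.

*Proof:* The hypotheses persist when all $v_j$ are multiplied by one positive number, so assume $|q_{ij}|<c/2$. Extend each $\psi_{ij}$ to a convex Lipschitz function on $R^p$. The optimal centers are interior to $\Omega$, so by convexity they are unchanged. We will choose small parameters $\delta,\gamma,\rho,\epsilon$, in that order.

*The norm.* Take $\delta<c/2$ smaller than a third of the least distance between the $q_{ij}$. For $0<\rho\le1$, define on $E$

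$$g(u)=g_0+\max_{i,j}\left\{|u|^2-|u-q_{ij}|^2+\frac{\gamma\rho}{|v_j|}\,\psi_{ij}\!\left(\frac{v_j}{\rho}J_i^{\mathsf T}(u-q_{ij})\right)\right\}.$$

Each expression in braces is convex, because its first two terms together are affine. On $|u|\le c$, the last term is $O(\gamma)$ uniformly in $\rho$. Fix $\gamma$ so small that the $(i,j)$ expression attains the maximum whenever $|u-q_{ij}|\le\delta$. Fix $g_0$ so that $g\ge0$ on $|u|\le c$.

Let $H(u,v)$ be the supremum of $\langle\alpha,u\rangle+\alpha_0v$ over the affine functions $\langle\alpha,\cdot\rangle+\alpha_0$ supporting $g$ at points of that ball. Then $H$ is sublinear and Lipschitz, and $H(u,v)=v\,g(u/v)$ when $v>0$ and $|u|\le cv$. For $y=(u,v)$, put

$$N(y)=\max\{N_0(y),\ v+\epsilon H(y),\ -v+\epsilon H(-y)\}.$$

This is a norm, $N\ge N_0$, and $N\to N_0$ as $\epsilon\to0$. For small $\epsilon$ we have $N=N_0$ on $E$, and

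$$N(u,v)=|v|+\epsilon|v|\,g(u/v)\qquad\text{if }v\ne0,\ |u|\le c|v|.\tag{2}$$

*The patterns.* Put $x_j=(u_j,-v_j)$. Let $K_i$ be the cone over the face belonging to $J_i$. Choose $o_i$ in the relative interior of $K_i$ so large that the polytope

$$P_i=(K_i-o_i)\cap(o_i-K_i)$$

contains $J_i\Omega$. Add two patterns $a_i\pm\rho o_i$, called *anchors*, which belong to cluster $i$ throughout the run.

By Definition 5 ii), some linear functional is at most $N_0$, with equality exactly on $K_i$. Hence the sum of the $N_0$-distances to these anchors is minimized exactly on $a_i+\rho P_i$. By (1), it grows at least linearly away from this set. Both statements also hold for $N$, with a growth constant independent of $\epsilon$, because $N\ge N_0$ with equality on $E$.

Take $\rho$ so small that $|\rho y/v_j|\le\delta$ for all $i,j$ and $y\in P_i$. Then (2) gives, for $J_it\in P_i$,

$$N(a_i+\rho J_it-x_j)=|v_j|(1+\epsilon g_0)+\epsilon\big[d_{ij}+\rho\beta_{ij}(t)+\gamma\rho\,\psi_{ij}(t)\big].\tag{3}$$

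*The centers.* For $z=(u,v)$ in a small convex neighborhood of $a_i+\rho P_i$, independent of $\epsilon$, (2) shows that $N(z-x_j)$ equals $|v_j|+v\operatorname{sgn}v_j$ plus a function with Lipschitz constant $O(\epsilon)$. By i), the sum over $j\in C_i(w^r)$ has Lipschitz constant $O(\epsilon)$ there.

For small $\epsilon$ the anchors dominate. The minimizers of the cluster cost in this neighborhood then lie in $a_i+\rho P_i$, and by convexity they are the global minimizers. By (3) and i), they are exactly the points $a_i+\rho J_it_i$ with $t_i$ optimal for the system.

*The assignments.* By (3) and ii), if $\rho$ is small then each $x_j$ is strictly nearest to the center prescribed by $w^{r+1}$. This condition on $\rho$ does not involve $\epsilon$. Each anchor is within $O(\rho)$ of its own center and bounded away from the others. The run is therefore forced. Adding $s$ copies of one pair of anchors preserves all these conclusions. ∎

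## V. A Lower Bound with Two Clusters

Both constructions use an interpolation on a finite binary tree. Let $|\nu|$ be the depth of node $\nu$, and let $0<\lambda\le1/8$. Place the root at 0. If $\nu$ is at $t_\nu$, place its left child at $t_\nu-\lambda^{|\nu|}$ and its right child at $t_\nu+\lambda^{|\nu|}$.

*Lemma 6:* The positions of the leaves increase strictly from left to right, and every descendant of $\nu$ is within $\frac32\lambda^{|\nu|}$ of $t_\nu$. Let $\mathcal A$ be a set of nodes, none an ancestor of another. For $\nu\in\mathcal A$, let $L_\nu$ be an affine function with

$$|L_\nu'|\le\lambda^{|\nu|},\qquad|L_\nu(t_\nu)|\le\lambda^{2|\nu|-1}.$$

Then there is a smooth $\chi:R\to R$ that equals $L_\nu$ near every leaf at or below $\nu$, for each $\nu\in\mathcal A$, and satisfies $|\chi''|\le c_0\lambda$. The constant $c_0$ is absolute.

*Proof:* Let $U_\nu$ be the closed interval of length $\lambda^{|\nu|-1}$ centered at $t_\nu$. The intervals of the two children are disjoint and lie within distance $\frac32\lambda^{|\nu|}<\frac14\lambda^{|\nu|-1}$ of $t_\nu$. This proves the first assertion and shows that the $U_\nu$, $\nu\in\mathcal A$, are disjoint.

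Fix a smooth $\omega$ equal to 1 on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put

$$\chi(t)=\sum_{\nu\in\mathcal A}L_\nu(t)\,\omega\big(\lambda^{1-|\nu|}(t-t_\nu)\big).$$

Since $|L_\nu|\le\frac32\lambda^{2|\nu|-1}$ on $U_\nu$, we have $|\chi''|\le\lambda\,(2\max|\omega'|+\frac32\max|\omega''|)$. ∎

Lemma 5 requires balanced clusters. We list many balanced partitions by a recursion modeled on the reflected Gray code.

*Lemma 7:* Let $G_+$ and $G_-$ be disjoint groups of $2h$ indices each, $h\ge1$. There is a binary tree with $T=\binom{2h-2}{h-1}^2$ leaves whose inner nodes are labeled by indices, with no label repeated on a path from the root. The leaves carry, from left to right, sign vectors $s^1,\dots,s^T$ that sum to zero on each group. If $\nu$ has label $j$, then:

i) $s_j^r$ has one value $\sigma_\nu$ throughout the right subtree of $\nu$, and the opposite value throughout the left subtree;

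ii) if $r<T$ is the last leaf below $\nu$, then $s_j^{r+1}=s_j^r$.

*Proof:* Maintain a sign vector $s$ that sums to zero on each group. The procedure $\mathrm{Visit}(U)$ is called only when both signs occur in each of $U\cap G_+$ and $U\cap G_-$. It changes $s$ only inside $U$ and preserves the group sums.

If each of these two sets has a sign that occurs just once, the procedure records $s$ as a leaf with *free set* $U$. Otherwise it chooses an index $j$ in one of the two sets in which both signs occur at least twice. It creates a node labeled $j$ and does the following.

1. Call $\mathrm{Visit}(U\setminus\{j\})$ to form the left subtree.
2. In the free set of the last recorded leaf, choose $j'$ in the same group as $j$ with $s_{j'}=-s_j$. Reverse both signs.
3. Call $\mathrm{Visit}(U\setminus\{j\})$ to form the right subtree.

Both calls are legitimate. The index $j'$ exists because every free set contains both signs in each group. Start with $U=G_+\cup G_-$.

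Property i) is immediate. In ii), the only change between leaves $r$ and $r+1$ is step 2 at a proper ancestor of $\nu$. That step reverses the ancestor's label and a free index of leaf $r$. Neither is the label of $\nu$.

Suppose that the signs occur $a,b$ times in $U\cap G_+$ and $a',b'$ times in $U\cap G_-$. By induction and Pascal's identity, the call records $\binom{a+b-2}{a-1}\binom{a'+b'-2}{a'-1}$ leaves. ∎

*Theorem 8:* There is an absolute constant $c_1>0$ such that, for each $n\ge2$, a typical norm $N$ on $R^n$ satisfies

$$I_N(m,k)\ge c_1\,2^{m-k}/m^5$$

for all $k\ge2$ and all $m$ such that $m-k$ is even and at least 18.

*Proof:* First let $k=2$, and take the tree of Lemma 7. The sign $+1$ will mean cluster 1.

*Weights.* Give the $4h$ indices the weights $\mu_j=1,2,\dots,4h-1,4h+1$. Their total $8h^2+2h+1$ is odd and at most $11h^2$. Let $b$ be the least even integer with $2^b>11h^2$. Add $b$ pairs of new indices whose weights differ by $1,2,\dots,2^{b-1}$, respectively. Choose them so that all $M=4h+2b$ weights are distinct positive integers.

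Every odd integer of absolute value below $2^b$ has the form $\sum_{i=0}^{b-1}\pm2^i$. Hence each $s^r$ extends, with opposite signs in each pair, so that

$$\sum_{j=1}^M\mu_js_j^r=0.\tag{4}$$

Put half of the new pairs in $G_+$ and half in $G_-$. Each cluster now has $M/2$ patterns, equally many from the two groups. Its total weight is an integer $\mu$ independent of the cluster and of $r$.

*The system.* Let $t^r$ be the position of leaf $r$, and put $s^{T+1}=s^T$. For each $j$, apply Lemma 6 to the nodes labeled $j$ together with the leaves that have no such ancestor.

At such a leaf $\nu$, with number $r$, use the constant $s_j^{r+1}\lambda^{2|\nu|-1}$. At a node $\nu$ labeled $j$, use

$$L_\nu(t)=\sigma_\nu\lambda^{|\nu|}(t-\tau_\nu).$$

Here $\tau_\nu$ is slightly to the left of the last leaf of the left subtree, to the right of all earlier leaves, and within $2\lambda^{|\nu|}$ of $t_\nu$. Call the resulting function $\chi_j$. Properties i) and ii) of Lemma 7 give

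$$\operatorname{sgn}\chi_j(t^r)=s_j^{r+1}.\tag{5}$$

If $\nu$ is an ancestor of leaf $r$ with label $j$, then $s_j^r\chi_j'(t^r)=\pm\lambda^{|\nu|}$, according as the path turns right or left at $\nu$. For all other $j$ the derivative is zero. Therefore

$$\sum_js_j^r\chi_j'(t^r)=t^r.\tag{6}$$

Put $A(t)=t^2/(2M+8)$ and $X=\sum_j\chi_j$. On a large interval $\Omega$, define

$$\psi_{1j}=A-\chi_j,\qquad\psi_{2j}=A+\chi_j.$$

Add two *resident* patterns to each cluster. Those of cluster 1 cost $A+X/4$ there, and those of cluster 2 cost $A-X/4$ there. Each resident has a large constant cost in the other cluster. All the functions are convex when $\lambda$ is small.

Under $s^r$, each of the two clusters has total cost

$$\frac12\Big(\frac{t^2}2-\sum_js_j^r\chi_j(t)\Big).$$

This is strictly convex for small $\lambda$, and by (6) its minimizer is $t^r$. By (5), the next assignment is $s^{r+1}$. We thus have a forced run of length $T$.

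*Realization.* Let $N_0$ be prepared, and let $a$ be the Euclidean unit vector toward a vertex of $S$. Put $a_1=a$, $a_2=-a$, and $J_it=ta_i$. For $j\in G_\pm$, put $u_j=0$ and $v_j=\pm1/\mu_j$. Then $d_{ij}=\mu_j$ and $\beta_{ij}(t)=2\mu_jt$ for both $i$.

For a resident $j$ of cluster $i$, put $u_j=(1+\kappa_j)a_i$. Take $v_j=1$ for one resident of each cluster and $v_j=-1$ for the other. Use the values $\kappa_j=\frac15,\ \mu-\frac15$ in cluster 1, and $\kappa_j=\frac25,\ \mu-\frac25$ in cluster 2.

For a resident of cluster $i$ we have $\beta_{ij}(t)=-2\kappa_jt$, so condition i) of Lemma 5 follows from (4). Condition ii) holds for the residents because $\kappa_j^2<(2+\kappa_j)^2$. It holds for the other patterns because both optimal centers equal $t^r$. The points $q_{ij}$ are $\pm\mu_ja$, together with eight points of distinct nonintegral lengths $\kappa_j$ and $2+\kappa_j$. They are therefore distinct.

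By Lemmas 4 and 5, a dense set of norms has a forced run of length $T$ on any given even number $m\ge m_h:=4h+2b+8$ of patterns.

*Counting.* We have $m_1=20$, $m_{h+1}-m_h\le8$, and $2^b\le44h^2$. For even $m\ge20$, take the largest $h$ with $m_h\le m$. The standard bound on central binomial coefficients gives

$$T\ge2^{4h-6}/h=\Omega(2^m/m^5).$$

For $k>2$, add $k-2$ patterns far from each other and from all the preceding patterns and centers. Each forms its own cluster, and the run remains forced.

By Lemma 3, the required bound holds on a dense open set of norms for each pair $(m,k)$. Intersecting these sets completes the proof. ∎

Theorems 2 and 8 determine the planar growth rate for every $k$. The next section shows that the rate becomes $k$ in a higher, but still fixed, dimension.

## VI. A Lower Bound with $k$ Clusters

With two clusters, either cluster determines the whole assignment. With more, a center depends on only part of it, and the clusters must pass information to one another. We first show that a center in $R^5$ can be made to respond to the contents of its cluster in a prescribed way.

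*Lemma 9:* For each $M$ there are $\theta_1,\dots,\theta_M\in(0,1]$ with the following property. Suppose that we are given:

- convex functions $\phi_1,\dots,\phi_M$ on $R^3$, and a number $\Gamma>0$;
- a family $\mathcal C$ of subsets of $[M]$;
- for each $C\in\mathcal C$, a minimizer $y_C$ of $\sum_{j\in C}\phi_j$, and a set $X_C\subseteq[M]\setminus C$ of *barred* patterns;
- *biases* $\pi_j(C)\in\{-1,0,1\}$ that depend only on $C\cap[j-1]$.

Then, on every sufficiently large ball about the origin of $R^5$, there are convex Lipschitz functions $\psi_0,\dots,\psi_M$ with the following property. For each $C\in\mathcal C$, the function $\psi_0+\sum_{j\in C}\psi_j$ has a unique minimizer $z_C$. This point is interior, and for all $j\in[M]$,

$$\big|\psi_j(z_C)-\phi_j(y_C)-\theta_j\pi_j(C)-\Gamma\,\mathbf 1[j\in X_C]\big|\le\theta_j/4.\tag{7}$$

*Proof:* Choose $\lambda\le1/8$ with $c_0\lambda\le1/(8M)$, and put $\theta_j=\lambda^{2j-2}$. Use the complete binary tree of depth $M$. The set $C$ is the leaf reached by turning right at depth $j-1$ exactly when $j\in C$. Its position is

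$$\xi_C=2\sum_{j\in C}\lambda^{j-1}-\bar\xi,\qquad\text{where }\bar\xi=\sum_{j=1}^M\lambda^{j-1}.$$

Apply Lemma 6 to the nodes $\nu$ of depth $j-1$ that lie above members $C$ of $\mathcal C$, with

$$L_\nu(\xi)=-\lambda^{j-1}(\xi-t_\nu)+\lambda^{2j-3}\pi_j(C).$$

This is well defined by the assumption on the biases. The resulting function $\chi_j$ satisfies

$$|\chi_j''|\le\frac1{8M},\qquad\chi_j'(\xi_C)=-\lambda^{j-1},\qquad|\lambda\chi_j(\xi_C)-\theta_j\pi_j(C)|\le\frac{\theta_j}4.\tag{8}$$

Use coordinates $(\xi,\eta,y)\in R\times R\times R^3$. Take a ball whose interior contains all the points $z_C=(\xi_C,\xi_C^2,y_C)$. Choose a polynomial curve $Y$ with $Y(\xi_C)=y_C$. Choose $\Lambda$ so that $\Lambda(\xi_C-\xi_{C'})^2\ge1$ whenever $C\ne C'$. Define

$$\psi_0=\lambda\Big[\tfrac14(\xi+\bar\xi)^2+\tfrac18|\eta-\xi^2|+\epsilon|y-Y(\xi)|^2\Big],$$

$$\psi_j=\phi_j(y)+\lambda\Big[\chi_j(\xi)+\frac{\xi^2-\eta}{16M}\Big]+\Gamma\sum_{C:\,j\in X_C}\max\{0,\,1-\Lambda(\eta-2\xi_C\xi+\xi_C^2)\}.$$

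For $j\ge1$, the function $\psi_j$ is convex by (8). From the bracket defining $\psi_0$, subtract the convex function

$$\tfrac18(\xi^2+|\eta-\xi^2|)=\tfrac18\max\{\eta,\,2\xi^2-\eta\}.$$

The remainder has second derivative at least $\big(\frac14-2\epsilon|y-Y||Y''|\big)\dot\xi^2$ in any direction $(\dot\xi,\dot\eta,\dot y)$. Hence $\psi_0$ is convex on the ball for small $\epsilon>0$.

We now minimize the parts of $\psi_0+\sum_{j\in C}\psi_j$ separately.

- The function $\frac14(\xi+\bar\xi)^2+\sum_{j\in C}\chi_j$ is strictly convex and is stationary at $\xi_C$, by (8).
- The function $\frac18|\eta-\xi^2|+|C|(\xi^2-\eta)/(16M)$ is nonnegative and vanishes exactly when $\eta=\xi^2$.
- The term $|y-Y(\xi)|^2$ vanishes exactly when $y=Y(\xi)$.
- The sum $\sum_{j\in C}\phi_j$ is minimal at $y_C$.
- For $j\in C$, the terms multiplied by $\Gamma$ are nonnegative and vanish at $z_C$.

Thus $z_C$ is the unique minimizer. At $z_C$, the last term of $\psi_j$ equals $\Gamma\,\mathbf 1[j\in X_C]$. Together with (8), this gives (7). ∎

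We next build a counter. The principle that one stage restarts the stage below it comes from [3] and [4]. Here all stages share the same $k$ clusters, and each stage runs through all balanced assignments of its patterns.

*Lemma 10:* Fix $k\ge2$ and $h\ge1$, and put

$$b=2kh,\qquad Q=\big((kh)!/(h!)^k\big)^2.$$

For every $B\ge2$, some system in $R^5$ with $k$ clusters has a forced run of length at least $(Q-1)^B+1$. Its number of patterns is even and equals $(b+2)B+O_{k,h}(\log B)$. The patterns can be given signs that sum to zero in every cluster throughout the run.

*Proof:* The construction has three kinds of patterns: *data*, *pins*, and *messengers*. The data are numbered first, so that the biases of the other patterns may depend on them. Cluster 1 is called the *hub*.

*The counter.* There are $B$ blocks of $b$ data patterns. Half of each block is positive and half negative. A *word* is an assignment of one block that gives every cluster $h$ patterns of each sign. There are $Q$ words. Number them $\sigma_0,\dots,\sigma_{Q-1}$ in increasing order of the integer

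$$\sum_{s=1}^bk^{s-1}(\sigma(s)-1)\in[0,k^b).$$

A *configuration* $(e_1,\dots,e_B)$ assigns block $\ell$ according to $\sigma_{e_\ell}$. Start at $(0,\dots,0,Q-1)$. A *move* finds the least $\ell$ with $e_\ell>0$ and decreases $e_\ell$ by one. If $\ell>1$, it also changes $e_{\ell-1}$ from 0 to $Q-1$. Continue until the configuration is zero.

The configurations decrease lexicographically, read from block $B$, so none repeats. Each move at a block $\ell>1$ gives rise to $Q-1$ moves at block $\ell-1$. Hence there are at least $(Q-1)^B$ moves.

The *type* of a move is $(\ell,e)$, where $e$ is the old value of $e_\ell$. Its *cargo* is block $\ell$, together with block $\ell-1$ if $\ell>1$. The type determines the old cluster $i(j)$ and the new cluster $i'(j)$ of each cargo pattern $j$.

Put $K=k^b+4b$. If $j$ is the $s$th pattern of block $\ell$, give it the base cost

$$R_j(i)=K^\ell k^{s-1}(i-1)$$

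in cluster $i$. A move at block $\ell$ satisfies

$$\sum_{j\text{ in the cargo}}\big(R_j(i(j))-R_j(i'(j))\big)\ge K^\ell-K^{\ell-1}k^b\ge4b.\tag{9}$$

Individual patterns may need to move to more expensive clusters. The hub will collect the cargo, use the gain (9) to raise the costs of those patterns, and then release the cargo.

*The functions of the hub.* Choose pairwise disjoint edges $F_1,\dots,F_{Q-1}$ of a convex polygon in $[-\frac14,\frac14]^2$. For $0\le\ell\le B$ and $1\le e<Q$, define the segment

$$S_{\ell,e}=\{(\ell+s,\ t,\ \ell^2+2\ell s):(s,t)\in F_e\}\subset R^3.$$

Call one of its endpoints the *entrance* and the other the *exit*.

The affine function $\alpha_\ell(y)=2\ell y_1-\ell^2-y_3$ vanishes on the segments with first index $\ell$. On those with first index $\ell'\ne\ell$, it equals

$$-(\ell-\ell')^2+2s(\ell-\ell')\le-\tfrac12.$$

Take an affine function on $R^2$ that vanishes on $F_e$ and is negative on the other chosen edges. Evaluate it at $(y_1-\ell,y_2)$ and add a large multiple of $\alpha_\ell$. The result vanishes on $S_{\ell,e}$ and is negative on every other segment.

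It follows that arbitrary affine functions prescribed on the segments have a common convex Lipschitz extension. Indeed, extend each one affinely, add a large multiple of the function just constructed for its segment, and take the maximum. If the prescribed values are nonnegative, include 0 in the maximum.

For each data pattern $j$, choose in this way a convex Lipschitz function $\phi_j\ge0$. If $j$ is in the cargo of type $(\ell,e)$, it is affine on $S_{\ell,e}$, with

$$\phi_j(\text{entrance})=\max\{R_j(i(j))-1,\,0\},\qquad\phi_j(\text{exit})=R_j(i'(j))+1.\tag{10}$$

It is zero on all other segments, including those with $\ell=0$. The cargo has at most $2b$ patterns. By (9), the exit therefore minimizes the sum of their functions along $S_{\ell,e}$.

There is one pin for each $\ell\in[B]$ and one for each $e\in[Q-1]$. Their functions in the hub are, respectively,

$$L\,|\alpha_\ell(y)|\qquad\text{and}\qquad L\operatorname{dist}_1\Big(y,\ \operatorname{conv}\bigcup_{\ell'}S_{\ell',e}\Big),$$

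where $\operatorname{dist}_1$ is rectilinear distance. The sum of these two functions is polyhedral and vanishes exactly on $S_{\ell,e}$. By (1), we can fix $L$ so large that the following holds for every type $(\ell,e)$.

(∗) The exit of $S_{\ell,e}$ minimizes over $R^3$ the sum of the functions of the two pins, the cargo, and any further data patterns.

In a cluster $i\ge2$, data pattern $j$ has the constant function $R_j(i)$, and each pin has the function 0. Messengers have the function 0 in every cluster.

*The messengers.* Call a cluster *regular* if it holds exactly $2h$ data patterns from every block. The *report* of a regular cluster names the first block in which its data differ from its share under $\sigma_0$, and lists its data in that block. If there is no such block, the report says so.

Encode the reports by distinct nonzero binary strings of a common length $O_{k,h}(\log B)$. An irregular cluster reports the zero string. In a nonzero configuration, the $k$ reports determine the type of the next move. Indeed, $\ell$ is the least block named, and a cluster that does not name $\ell$ holds its $\sigma_0$ share of that block.

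For each ordered pair $(i,l)$ of distinct clusters and each bit position, introduce a messenger. It represents 0 when it is in cluster $i$, and 1 when it is in cluster $l$. Its bias in cluster $i$ is $+1$ if that bit of the current report of $i$ is 1, and $-1$ otherwise.

A pin has bias $-1$ in a regular hub and $+1$ in an irregular hub. All remaining biases are zero.

*The run.* A move of type $(\ell,e)$ is carried out through three assignments.

| Phase | Data | Messengers represent | Pins | $y_C$ for the hub |
|---|---|---|---|---|
| 1 | old configuration | zero strings | all in cluster 2 | entrance of $S_{0,1}$ |
| 2 | old configuration | its reports | all in cluster 2 | entrance of $S_{\ell,e}$ |
| 3 | cargo in the hub, the rest unchanged | the same reports | pins $\ell$ and $e$ in the hub, the rest in cluster 2 | exit of $S_{\ell,e}$ |

Phase 3 is followed by phase 1 for the new configuration. For the clusters $i\ge2$, put $y_C=0$.

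A cluster bars every pattern that it does not hold, with four exceptions.

- A messenger is never barred from its two clusters.
- A pin is never barred from cluster 2.
- In phase 2, the hub does not bar the cargo or the pins $\ell$ and $e$.
- In phase 3, cluster $i'(j)$ does not bar the cargo pattern $j$.

To apply Lemma 9, we must check that $y_C$ and $X_C$ depend only on the contents $C$ of the cluster concerned. A cluster determines the strings sent by the others from the messengers it holds. It determines the string it has sent from its absent messengers. All clusters are irregular in phase 3 and regular in the other phases, and the strings distinguish phase 1 from phase 2. Thus $C$ determines the phase and, in phases 2 and 3, the type.

The stated $y_C$ are also minimizers. In phases 1 and 2, the function of every member of the hub is nonnegative and vanishes at $y_C$, since $R_j(1)=0$. In phase 3, we use (∗). In the other clusters all functions are constant.

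Choose $\Gamma$ to exceed by more than 3 the values of all these functions at all the points $y_C$. Apply Lemma 9 to each cluster, on a common ball. Give each cluster a resident pattern whose cost there is that cluster's function $\psi_0$, and whose cost elsewhere is a large constant.

*Verification.* By (7), a pattern strictly prefers any cluster that does not bar it to any cluster that does. It remains to compare the unbarred choices.

A messenger for $(i,l)$ costs within $\theta_j/4$ of zero in cluster $l$, and within $\theta_j/4$ of $\pm\theta_j$ in cluster $i$. Its next position therefore represents the current report of $i$. The messengers take their reporting positions after phase 1, keep them after phase 2, and return to zero after phase 3.

The functions of pins $\ell$ and $e$ vanish on $S_{\ell,e}$. Their biases make them enter the regular hub after phase 2 and leave the irregular hub after phase 3. In all other cases a pin has only one unbarred choice.

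In phase 2, a cargo pattern outside the hub has $R_j(i(j))\ge K>1$. By (10), its function in the hub is one less than in its own cluster. The two errors in (7) total at most $1/2$, so it enters the hub. In phase 3, a cargo pattern with $i'(j)\ne1$ has a function in the hub that is one more than in cluster $i'(j)$, so it moves there. In all other cases a data pattern has only one unbarred choice.

The assignments are distinct, since each determines its phase and its old configuration. Hence they form a forced run of length at least $3(Q-1)^B$.

*The signs.* The signs of the data sum to zero in every cluster in all three phases. Replace each pin, messenger, and resident by two patterns of opposite signs, each with half of its cost functions. This changes neither the cluster costs nor the comparisons. The $B$ pins indexed by blocks become $2B$ patterns. All other auxiliary patterns together number $O_{k,h}(\log B)$, and the total is even. ∎

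*Theorem 11:* Let $n\ge7$. A typical norm $N$ on $R^n$ satisfies, for every $k\ge2$,

$$\lim_{m\to\infty,\ m\text{ even}}I_N(m,k)^{1/m}=k.$$

*Proof:* Fix $k,h,B$, and take the system of Lemma 10. Let $N_0$ be prepared. Choose $k$ faces of $S$ of dimension $n-3$ that span distinct hyperplanes of $E$. Let $a_i\in E$ be a Euclidean unit normal to the $i$th hyperplane. Since $n-3\ge4$, the $i$th face contains a four-dimensional face. Let $J_i$ map $R^5$ isometrically onto the span of that face.

Put $u_j=0$ and $v_j=\pm j$, using the sign of pattern $j$. The points $q_{ij}=\pm a_i/j$ are distinct, $d_{ij}=1/j$, and $\beta_{ij}=0$. All hypotheses of Lemma 5 hold. By Lemmas 3–5, for each even $m$ at least as large as a threshold of the form $(b+2)B+O_{k,h}(\log B)$, the bound

$$I_N(m,k)\ge(Q-1)^B$$

holds on a dense open set of norms.

Intersect these sets over $k,h,B,m$. For a norm in the intersection, and for every $k$ and $h$,

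$$\liminf_{m\to\infty,\ m\text{ even}}I_N(m,k)^{1/m}\ge(Q-1)^{1/(b+2)}.$$

The number $(kh)!/(h!)^k$ is the largest of at most $(kh+1)^k$ multinomial coefficients whose sum is $k^{kh}$. Hence

$$k^b/(kh+1)^{2k}\le Q\le k^b,$$

and $(Q-1)^{1/(b+2)}\to k$ as $h\to\infty$. The matching upper bound is $I_N(m,k)\le k^m$. ∎

## VII. Conclusion

We have measured how much is lost in the counting argument of Selim and Ismail when the criterion is a sum of distances in a typical norm. For fixed $k$, and with the parity restrictions stated above, the exponential growth rate of the worst-case number of iterations is 1 on the line, 2 in the plane, and $k$ in every dimension from seven on. With two clusters, their bound is attained within a polynomial factor in every dimension from two on. A subexponential bound for a particular norm in dimension at least two must therefore use some property that typical norms lack.

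For $k\ge3$ and $3\le n\le6$, our results place the rate between 2 and $k$ but do not determine it. The constructions also use very finely spaced data, and we give no bound on the precision they require.
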